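# Transparent Dynamic Anonymization: Short Result Intervals against an Adversary Who Knows the Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic anonymization answers counting queries with intervals that always contain the true count. Their lengths are fixed by one initial choice, the bucketization. Tuning this choice to the sensitive values can shorten the intervals, but it informs an adversary who knows the tuning algorithm. We ask how short the intervals can be if such an adversary, who knows all quasi-identifiers but no sensitive value, must never exceed confidence $1/m$.

We give a polynomial-time algorithm, in the real-number model, that meets this requirement exactly for every exchangeable prior on $m$-eligible tables. Suppose that the schema is fixed, with $d$ quasi-identifiers, and that the $n$ sensitive values are randomly arranged, each with frequency at most $(1-\varepsilon)/m$. Then, with high probability, all range queries receive intervals of length $O(\varepsilon^{-1}\log^{d+5/2}n)$. On a grid with $d\ge2$, in contrast, any single table needs length $\Omega(n^{1-1/d})$, and any dynamic scheme that keeps its QI-groups independently shuffled needs expected length $\Omega(n^{1/2-1/(2d)})$. The algorithm extends to arbitrary workloads and, if a few tuples may be withheld, to known priors with independent tuples. Its core is a coupling of $m$ uniformly random tables that disagree on every individual, yet nearly agree on every query.

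**Keywords:** Privacy, Statistical Database, m-invariance, Transparency, Coupling, Discrepancy

## 1. INTRODUCTION

Xiao and Tao [13] proposed a statistical database (StatDB) that anonymizes its microdata afresh for each query. The first anonymized table gives every individual a *signature*, a set of at least $m$ sensitive values that includes the true one. Individuals with equal signatures form a *bucket*, and later tables may regroup individuals only within buckets. For anatomy, Xiao and Tao find the best regrouping for each query. They note that it is optimal only for the given buckets.

### 1.1 Choosing the Buckets

A query gets a short interval when, in every bucket, it selects about equally many individuals with each value. The publisher would therefore like to inspect the data and pick buckets that are balanced on all queries. The privacy guarantee of [13], however, concerns an adversary who does not reason about how the buckets were picked. One who does can run the algorithm on candidate tables and discard those that give a different output [11, 14].

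Dynamic anonymization is particularly exposed to this attack. Successive tables can reveal which individuals share a value [3]. All that then remains hidden is the naming of the values in each bucket. For a fixed sensitive domain, this leaves a constant number of candidates, however large the table is.

Our question is whether the buckets can be tuned to the data *and* leave an informed adversary with confidence at most $1/m$.

### 1.2 Rotating Instead of Shuffling

The usual reading of an anonymized table is that the values of each QI-group could have been shuffled independently of the other groups. We show that preserving this property costs a polynomial error. Privacy needs much less, as Table 1 illustrates.

| Name | Age | $T$ | Both groups swapped |
|---|---|---|---|
| Ann | 20 | gastritis | flu |
| Ben | 30 | insomnia | flu |
| Cai | 40 | flu | gastritis |
| Dee | 50 | flu | insomnia |

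**Table 1: Two tables with the same optimized partition**

Suppose that the publisher forms pairs with distinct diseases so as to minimize the largest age gap. On $T$ it outputs {Ann, Cai} and {Ben, Dee}. Four tables fit this output. The adversary can discard the two in which just one pair is swapped, because on them the publisher would have paired Ann with Ben. The two survivors disagree on everyone, so the adversary's confidence stays at $1/2$.

In general, it suffices to preserve a single symmetry, which *rotates* the values of all buckets at once. We show that this symmetry is compatible with nearly perfect balance.

### 1.3 Contributions and Paper Organization

Our main result (Theorem 1) is an algorithm that is exactly safe for all exchangeable priors. On randomly arranged tables whose frequencies stay below $1/m$ by a constant factor, and for a fixed sensitive domain, its intervals have length $\gamma\cdot\mathrm{polylog}$. Here $\gamma$ is the factorization norm of the workload, which is polylogarithmic for range queries in fixed dimension. Theorem 2 allows the sensitive values to depend on the quasi-identifiers, provided that tuples are independent, the prior is known, and logarithmically many tuples may be withheld.

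Theorem 3 proves the polynomial lower bounds for single tables and for independent shuffling. Theorem 4 shows that the dependence on $\gamma$ (in the worst case over subpopulations) and on $\varepsilon$ is necessary up to polylogarithmic factors, even without transparency.

Section 2 discusses earlier work. Section 3 fixes notation, and Section 4 states the problem and the upper bounds. Section 5 builds the coupling, Section 6 converts it to buckets, and Section 7 assembles the algorithms. Section 8 gives the lower bounds, and Section 9 concludes.

## 2. RELEVANCE TO PREVIOUS WORK

**Informed Adversaries.** Wong et al. [11] discovered attacks that exploit the anonymization algorithm. The closest work to ours is that of Xiao, Tao and Koudas [14]. They define transparent $l$-diversity under the random worlds prior, and achieve it with three algorithms. Proving safety through a symmetry of the algorithm, including the exchange of values within a bucket, is their idea. Their algorithms publish one table, so Theorem 3(a) applies to them. To our knowledge, no transparent $m$-invariant [12] scheme was known to have polylogarithmic error. Kifer [4] showed that correlations between quasi-identifiers and sensitive values defeat the random worlds analysis. Theorem 2 addresses such correlations when they are known to the publisher.

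**Discrepancy.** Dwivedi et al. [1] and Smirnov and Vershynin [7, 8] reduce the discrepancy of random samples to polylogarithmic by deleting or moving a few points. Those methods change the distribution of the sample, which is what an informed adversary would exploit. We need $m$ samples that each keep their exact distribution. Our comparison of the square root of a random covariance with that of its mean follows the martingale embedding method of Eldan, Mikulincer and Zhai [2]. The relation between factorization norms and discrepancy is from [5].

**Differential Privacy.** Noise addition also achieves error $\gamma\cdot\mathrm{polylog}$ [6], and it resists adversaries who know other tuples, which our scheme does not. Our results show that this accuracy is also available from truthful $m$-invariant tables.

## 3. PRELIMINARIES

The individuals are $[n]=\{1,\dots,n\}$, and their QI values are fixed and public. The sensitive domain is $[s]$, where $2\le m\le s$. A *table* is a map $T:[n]\to[s]$. If value $v$ occurs $n_v$ times, then $(n_v)$ is the *histogram*, and
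$$\varepsilon=1-m\max_v n_v/n$$
is the *slack*. The table is *eligible* if $\varepsilon\ge0$. A *random arrangement* is a uniformly random table with a given histogram.

### 3.1 Workloads

A *workload* $\mathcal R$ is a family of subsets of $[n]$ that includes $[n]$. A query $(R,V)$, with $R\in\mathcal R$ and $V\subseteq[s]$, counts the $i\in R$ with $T(i)\in V$. The *factorization norm* $\gamma\ge1$ of $\mathcal R$ is the least number for which there are vectors in $\mathbb R^n$ with
$$\mathbf 1[i\in R]=\langle a_R,u_i\rangle,\qquad \|a_R\|\le\gamma,\quad\|u_i\|\le1. \tag{1}$$
Such vectors can be found in polynomial time, up to a constant factor in $\gamma$ [5].

The queries of [13] use boxes in $d$ dimensions. Replace coordinates by ranks. Each individual then lies in $O(\log^dn)$ dyadic boxes, and each box is a disjoint union of $O(\log^dn)$ dyadic boxes. Hence $\gamma=O(\log^dn)$ for fixed $d$, and $|\mathcal R|=O(n^{2d})$.

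Let $N=n+s+|\mathcal R|$, increased if necessary to a large absolute constant, and let $L=\ln N$. The letter $C$ denotes absolute constants. We keep the same $N$ and the same vectors (1) when passing to a subset of the individuals.

### 3.2 Buckets and Result Intervals

DEFINITION 1 (BUCKETIZATION). A *bucketization* $U$ of $T$ gives each $i$ a signature $U(i)\subseteq[s]$ with $T(i)\in U(i)$ and $|U(i)|\ge m$. In each bucket $B_K=\{i:U(i)=K\}$, all values of $K$ must occur equally often. □

A *decomposition* splits each $B_K$ into QI-groups that contain each value of $K$ once. The StatDB answers a query by anatomizing or generalizing some decomposition. It returns the range of answers over all tables consistent with that anonymized version. Under anatomy, a group of size $g$ with $x$ members in $R$ and $\alpha$ values in $V$ contributes [13, Lemma 3]
$$[\max(0,x+\alpha-g),\ \min(x,\alpha)]. \tag{2}$$
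Under generalization, the interval contains the one given by anatomy.

DEFINITION 2 (IMBALANCE). Let $\beta_{K,v}(R)$ count the $i\in R\cap B_K$ with $T(i)=v$. Define
$$\mathrm{sp}_K(R)=\max_{v\in K}\beta_{K,v}(R)-\min_{v\in K}\beta_{K,v}(R),\qquad \Delta(R)=\sum_K|K|\,\mathrm{sp}_K(R).$$
The *imbalance* of $U$ is $\Delta=\max_{R\in\mathcal R}\Delta(R)$. □

Note that $\Delta\le n$, and that $\Delta$ is subadditive under disjoint unions of bucketized tables. Part (b) below restates [13, Lemma 7].

LEMMA 1. *(a) Every result interval contains the true answer and the number $\sum_K|K\cap V|\,|B_K\cap R|/|K|$.*

*(b) Under anatomy, the shortest interval has length at most $\Delta(R)/2$. For $V=\{v\}$, its length is $\sum_{K\ni v}\mathrm{sp}_K(R)$.*

*(c) For the box workload, generalization achieves length at most $(2d+1)\Delta$.*

*Proof.* Renaming the values inside each bucket gives a consistent table. Averaging over all renamings proves (a).

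For (b), list the tuples of each value in $B_K$, with those in $R$ first. Form the $j$-th group from the $j$-th tuples of these lists, and let $\alpha=|K\cap V|$. Summing (2) gives the interval from the sum of the $\alpha$ smallest $\beta_{K,v}(R)$ to the sum of the $\alpha$ largest. Renamings attain both ends, so no decomposition does better. The length is at most $|K|\,\mathrm{sp}_K(R)/2$, and equals $\mathrm{sp}_K(R)$ when $\alpha=1$.

For (c), cut the space into the query box and at most $2d$ other boxes. In each of these boxes and each bucket, form as many complete groups as possible. The bounding box of such a group lies inside the query box or misses it, so the group adds nothing to the length. At most $(2d+1)\Delta$ tuples remain, and each adds at most one. □

We break ties in these constructions by tuple identifier. The resulting anonymized versions are then unchanged when the values inside a bucket are renamed.

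## 4. TRANSPARENT STAT. DB.

DEFINITION 3 (ROTATION). The *rotation* $\rho_U$ replaces each $T(i)$ by the next value of $U(i)$ in the cyclic order $1,2,\dots,s,1$. □

As in [14], an algorithm may *refuse* to release anything. Otherwise, we give the adversary $U$ and the unordered orbit $\{T,\rho_UT,\rho_U^2T,\dots\}$. By the remark after Lemma 1, this *view* determines every answer and every anonymized version that the StatDB will ever use.

DEFINITION 4 (SAFETY). An algorithm is *safe* for a prior on tables if $\Pr[T(i)=v\mid\text{view}]\le1/m$ for all $i$, all $v$, and all views of positive probability, including refusal. The probability accounts for both the prior and the algorithm. □

Call the joint law of $(T,U)$ *rotation invariant* if, for all $t$ and all bucketizations $u$ of $t$,
$$\Pr[T=t,\ U=u]=\Pr[T=\rho_ut,\ U=u].$$

LEMMA 2. *Under a rotation invariant law, given any view other than refusal, $T(i)$ is uniform on $U(i)$.*

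*Proof.* The posterior is invariant under $\rho_U$, which moves $T(i)$ cyclically through $U(i)$. □

A prior is *exchangeable* if it is a mixture of random arrangements. Examples are the random worlds prior and i.i.d. values from an unknown distribution. Running times below refer to the real-number model, with exact random samples, elementary functions and matrix square roots.

THEOREM 1. *There is an algorithm that runs in time polynomial in $N$, is not given the prior, and has the following properties.*

*(a) It is safe for every exchangeable prior on eligible tables. Unless it refuses, the posterior of each $T(i)$ is exactly uniform on $U(i)$.*

*(b) On a random arrangement with slack $\varepsilon>0$, with probability at least $1-2/N$, it outputs a bucketization with*
$$\Delta\le C\,m^2s^4\,\gamma L^{5/2}/\varepsilon .$$

For boxes with $d$ and $s$ fixed, Lemma 1 turns this into intervals of length $O(\varepsilon^{-1}\log^{d+5/2}n)$, under either anatomy or generalization. Some randomness of the table is needed in (b). If the tuples with value $v$ fill a box by themselves, Lemma 1(a) forces a length of at least $(1-1/m)n_v$.

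For correlated data, we let the algorithm *withhold* a set of tuples. That set joins the view, the other tuples are bucketized, and each withheld member of $R$ adds one to the upper end of the interval.

THEOREM 2. *Fix $s$ and $\varepsilon>0$. Let the $T(i)$ be independent, with known and possibly different laws $P_i$ satisfying $P_i(v)\le(1-\varepsilon)/m$. There is a polynomial-time algorithm that is safe for this prior. With probability at least $1-2/N$, it withholds $O(L)$ tuples and achieves $\Delta=O(\gamma L^{5/2})$. The constants depend on $s$ and $\varepsilon$.*

The plan is to place the individuals at random on a circle and read their values from arcs. Turning the circle by $r/m$ gives $m$ tables that disagree everywhere, but their counts typically differ by about $\sqrt n$. We remove this difference by letting the $m$ configurations diffuse under shared noise. The noise is arranged so that each individual's $m$ copies move almost in parallel, while the counts forget the initial turn.

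## 5. THE COUPLING TECHNIQUE

We use two standard tail bounds. First, suppose that a martingale starts at zero and has conditionally Gaussian increments, with total conditional variance always at most $b$. Then it ends outside $[-x,x]$ with probability at most $2e^{-x^2/2b}$.

The second is the matrix Bernstein inequality [9]. Let $Y_i$ be independent, centered, symmetric $k\times k$ matrices with $\|Y_i\|\le B$ and $\|\sum\mathbb EY_i^2\|\le b$. Then $\|\sum Y_i\|\ge x$ has probability at most $2k\exp(-x^2/(2b+2Bx/3))$.

### 5.1 Square Roots of Gram Matrices

LEMMA 3. *Let $A$ have at most $N$ independent rows of norm at most 1, and at most $3N^2$ columns. Put $\Gamma=A^\top A$ and $\bar\Gamma=\mathbb E\Gamma$. With probability at least $1-N^{-40}$,*
$$\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|\le CL^{3/2}.$$

*Proof.* Write the rows as vectors $A_i$. For $\mu>0$, let $Y_i=(\bar\Gamma+\mu)^{-1/2}A_iA_i^\top(\bar\Gamma+\mu)^{-1/2}$. Then $0\preceq Y_i\preceq I/\mu$ and $\sum\mathbb EY_i^2\preceq I/\mu$. For $x\le1$, Bernstein's inequality gives
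$$\pm(\Gamma-\bar\Gamma)\preceq x(\bar\Gamma+\mu) \tag{3}$$
except with probability $6N^2e^{-\mu x^2/3}$.

Let $\mu_0=CL$ with $C$ large. Apply (3) with $x=\frac14\sqrt{\mu_0/\mu}$ at each $\mu=2^j\mu_0\le N^2$. With the required probability, all these bounds hold. They imply (3) with $x=\frac12\sqrt{\mu_0/\mu}$ for every $\mu\in[\mu_0,N^2]$.

Let $J(\mu)=(\bar\Gamma+\mu)^{-1}-(\Gamma+\mu)^{-1}$. On that range, inverting (3) gives $\|J(\mu)\|\le2x/\mu=\mu_0^{1/2}\mu^{-3/2}$. For every $\mu$ we also have $\|J(\mu)\|\le\min(1/\mu,\,N/\mu^2)$. The integral formula for the square root now yields
$$\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|=\Big\|\frac1\pi\int_0^\infty\mu^{1/2}J(\mu)\,d\mu\Big\|\le2\sqrt{\mu_0}+2L\sqrt{\mu_0}+2,$$
where the three terms come from $(0,\mu_0)$, $[\mu_0,N^2]$ and $(N^2,\infty)$. □

### 5.2 The Diffusion

We need a smooth version of the floor function. For $\tau\ge0$, let
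$$f_\tau(x)=x-\tfrac12+\sum_{k=1}^Ne^{-2\pi^2k^2\tau}\,\frac{\sin2\pi kx}{\pi k}.$$
It has the following properties.

- For a standard Gaussian $g$, we have $\mathbb Ef_\tau(x+\sqrt h\,g)=f_{\tau+h}(x)$. Also $|f_\tau''|\le4\pi N^2$.
- The number $\kappa_\tau=f'_\tau(0)$ decreases in $\tau$, and $|f'_\tau|\le\kappa_\tau\le\min(2N+1,\,1+\tau^{-1/2})$.
- Expanding the cosines in $f'_\tau$ gives 1-periodic unit vectors $\psi_\tau(x)\in\mathbb R^{2N+1}$ with $f'_\tau(x-x')=\kappa_\tau\langle\psi_\tau(x),\psi_\tau(x')\rangle$.
- By the classical estimate for the Fourier series of the sawtooth function, $|f_0(x)-\lfloor x\rfloor|\le C\min\{1,\,1/(N\,\mathrm{dist}(x,\mathbb Z))\}$.

Fix $\eta\in(0,1/4)$. Set $h=N^{-20}$, $\tau_0=\lceil L\rceil$, $\tau_t=\tau_0-th$, and $\lambda=CL^2/\eta^2$ with $C$ large. The noise $\xi$ is a sequence of independent standard Gaussian vectors $\xi_t=(z_t,w_t)$, where $w_t\in\mathbb R^n$ and $z_t$ has one entry per column of the matrix $A$ in Figure 1.

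**Algorithm Diffuse** $(\theta,\xi)$
1. $X=\theta$
2. for $t=0$ to $\tau_0/h-1$:
3. &emsp; $A$ = the matrix with rows $u_i\otimes\psi_{\tau_{t+1}}(X_i)$
4. &emsp; $M_t=(AA^\top+\lambda I)^{-1/2}\,[\,A,\ \sqrt\lambda I\,]$
5. &emsp; $g_t=M_t\xi_t$; $\ X=X+\sqrt h\,g_t$
6. return $X$

**Figure 1: The *Diffuse* algorithm**

Adding an integer vector to $\theta$ adds the same vector to the output. Let $\theta$ be uniform on $[0,n)^n$ and independent of $\xi$. Define
$$X^r=\mathit{Diffuse}(\theta+\tfrac rm\mathbf 1,\ \xi),\qquad r=0,\dots,m-1.$$

LEMMA 4. *(a) In each run, the $g_t$ are independent standard Gaussian vectors, independent of $\theta$. Hence $X$ is uniform modulo $n$ at every step.*

*(b) With probability at least $1-N^{-6}$, for all $r$, $i$, $R\in\mathcal R$ and $x\in\mathbb R$,*
$$|X_i^r-X_i^0-r/m|\le\eta, \tag{4}$$
$$\Big|\sum_{i\in R}\big(\lfloor X_i^r-x\rfloor-\lfloor X_i^0-x\rfloor-r/m\big)\Big|\le D:=C\gamma L^{5/2}/\eta. \tag{5}$$

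*Proof.* The matrix $M_t$ is determined by $\theta,\xi_0,\dots,\xi_{t-1}$, and $M_tM_t^\top=I$. This proves (a).

*Parallel motion.* Given the past, $g_t-w_t$ is Gaussian with covariance
$$2I-2(I+AA^\top/\lambda)^{-1/2}\preceq AA^\top/\lambda .$$
The diagonal entries are at most $1/\lambda$. So $X_i^r-\theta_i-r/m-\sqrt h\sum_tw_{t,i}$ is the end of a martingale with total conditional variance at most $\tau_0/\lambda$. Its absolute value is at most $\eta/2$, except with probability $N^{-10}$. A union bound gives (4).

*Counts.* Fix $r$, $R$, and $x\in N^{-2}\mathbb Z\cap[0,1)$. There are at most $N^4$ such choices. Let $X(t)$ be the state of run $r$ before step $t$. Then
$$Y_t=\sum_{i\in R}f_{\tau_t}(X_i(t)-x)$$
is a martingale. Since $\tau_0\ge L$, it starts at
$$Y_0=\sum_{i\in R}(\theta_i-x-\tfrac12)+r|R|/m+O(1). \tag{6}$$
Write $\kappa$ and $\psi$ for $\kappa_{\tau_{t+1}}$ and $\psi_{\tau_{t+1}}$. Taylor's formula and (1) give
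$$Y_{t+1}-Y_t=\sqrt h\,\kappa\,\langle a_R\otimes\psi(x),\,A^\top g_t\rangle+\varrho_t. \tag{7}$$
Here $\varrho_t$ is the Taylor remainder minus its conditional mean. The remainder is at most $2\pi N^2h\|g_t\|^2$ in absolute value. The $\varrho_t$ are martingale differences, so $\mathbb E(\sum\varrho_t)^2\le CN^6h\tau_0\le N^{-13}$. Thus $|\sum\varrho_t|\le1$, except with probability $N^{-13}$.

With $\Gamma=A^\top A$, we have
$$A^\top g_t=\Gamma(\Gamma+\lambda)^{-1/2}z_t+\sqrt\lambda\,A^\top(AA^\top+\lambda)^{-1/2}w_t.$$
The matrix multiplying $z_t$ is within $\sqrt\lambda$ of $\Gamma^{1/2}$ in norm. The matrix multiplying $w_t$ has norm at most $\sqrt\lambda$. By (a), the rows of $A$ are independent, and $\bar\Gamma_t=\mathbb E\Gamma$ *does not depend on $r$*. Therefore
$$A^\top g_t=\bar\Gamma_t^{1/2}z_t+Z_t\xi_t, \tag{8}$$
where $Z_t$ is determined by the past. By Lemma 3, except with probability $N^{-18}$, we have $\|Z_t\|\le2\sqrt\lambda+CL^{3/2}$ at all steps of all runs. Replace $Z_t$ by zero whenever this bound fails.

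Since $\kappa_\tau$ decreases,
$$\sum_th\kappa_{\tau_{t+1}}^2\le h(2N+1)^2+\int_0^{\tau_0}\kappa_\tau^2\,d\tau=O(L).$$
Hence the terms $Z_t\xi_t$ contribute to (7) a martingale with total conditional variance $O(\gamma^2(\lambda+L^3)L)$. Except with probability $N^{-13}$, this contribution is $O(\gamma(\sqrt\lambda+L^{3/2})L)=O(\gamma L^{5/2}/\eta)$.

The terms $\bar\Gamma_t^{1/2}z_t$ contribute the same amount in every run. Combining (6)–(8) proves (5) at the grid points $x$, with $f_0$ in place of the floor.

Moving $x$ by $N^{-2}$ changes each sum by $O(1)$. Adding 1 to $x$ leaves the difference between runs unchanged. So the bound extends to all real $x$.

Finally, by (a) and Chernoff's bound, each arc $[k/N,(k+1)/N)$ modulo 1 holds $O(L)$ coordinates of each $X^r$, except with probability $N^{-8}$. Replacing $f_0$ by the floor then costs $O(L\sum_{k\le N}1/k)=O(L^2)$, uniformly in $x$. The failure probabilities total less than $N^{-6}$. □

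## 6. FROM PARTICLES TO BUCKETS

Definition 1 requires exactly balanced buckets, whereas (5) is approximate. We obtain exactness by reading values from ranks instead of positions. Throughout this section $n=qm$.

### 6.1 Separated Histograms

Lay out the values of a histogram around $\mathbb Z_n$ in cyclic order, with value $v$ filling $n_v$ consecutive places. This gives an $n$-periodic word $c:\mathbb Z\to[s]$. A *cut* is an integer $b$ with $c(b-1)\ne c(b)$.

DEFINITION 5 (SEPARATION). The histogram is *$\delta$-separated* if all $n_v\le q$, and $|b-b'-rq|>\delta n$ for all cuts $b,b'$ and all integers $r$ not divisible by $m$. □

LEMMA 5. *Let the histogram be $\delta$-separated. Let $y^0,\dots,y^{m-1}\in\mathbb Z^n$ have equal coordinate sums, and let each have coordinates that are distinct modulo $n$. Assume that*
$$|y_i^r-y_i^{r'}|\le\delta n\quad\text{for all }i,r,r'. \tag{9}$$
*Put $T^r(i)=c(y_i^r+rq)$ and $U(i)=\{T^0(i),\dots,T^{m-1}(i)\}$.*

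*(a) $U$ is a bucketization of $T^0$, and $T^r=\rho_U^rT^0$.*

*(b) Define*
$$F^r(R,b)=\sum_{i\in R}\Big\lfloor\frac{y_i^r+rq-b}n\Big\rfloor-\frac{r|R|}m.$$
*If $|F^r(R,b)-F^0(R,b)|\le D'$ for all $r$ and all integers $b$, then $\Delta(R)\le4msD'$.*

*Proof.* Extend $y^r$ to all integers $r$ with period $m$. Then $F^r$ has period $m$ as well.

For a cut $b$, call $b-rq$ a *breakpoint* with *owner* $r\bmod m$. By separation, breakpoints with different owners are more than $\delta n$ apart. List the breakpoints as $\dots<e_j<e_{j+1}<\dots$. If $p\le s$ is the number of cuts per period, then $e_{j+p}=e_j+q$.

Write $y_i(j)$ for $y_i^r$, where $r$ owns $e_j$. If $y_i(j+1)\ge e_{j+1}$, then $y_i(j)\ge e_j$. This is clear when the two owners agree, and follows from (9) otherwise. Hence there is an integer $J_i$ such that
$$y_i(j)\ge e_j\iff j\le J_i .$$
So $y_i^r$ and $e_{J_i}$ lie on the same side of every breakpoint owned by $r$, which gives $T^r(i)=c(e_{J_i}+rq)$. Since all $n_v\le q$, these $m$ values are distinct and appear in cyclic order. Thus $T^r=\rho_U^rT^0$.

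Put $i$ in *class* $J_i\bmod mp$. The classes $j,j+p,\dots,j+(m-1)p$ form a *family*. They share one signature, and each carries a different value of it in $T^0$. Let
$$S_j(R)=\sum_{i\in R}\Big\lfloor\frac{y_i(j)-e_j}n\Big\rfloor=\sum_{i\in R}\Big\lfloor\frac{J_i-j}{mp}\Big\rfloor.$$
The equality holds because $y_i(j)\ge e_j+kn$ is equivalent to $j+kmp\le J_i$. Class $j$ therefore has $S_j(R)-S_{j+1}(R)$ members in $R$.

For $R=[n]$, the $y_i(j)$ run through all residues modulo $n$, so
$$S_j([n])=\frac1n\sum_iy_i(j)-e_j-\frac{n-1}2.$$
The first term is the same for every $j$. Class $j$ thus has exactly $e_{j+1}-e_j$ members, and this size is constant within a family. This proves (a).

For (b), write $e_j=b-rq$. Then $S_{j-tp}(R)=F^{r+t}(R,b)+(r+t)|R|/m$, and so
$$|S_{j-tp}(R)-S_j(R)-t|R|/m|\le2D'.$$
Apply this to $j$ and $j+1$. Two classes of one family then have counts in $R$ that differ by at most $4D'$. There are at most $s$ families, and all signatures have size $m$. □

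### 6.2 Ranks

For $X\in\mathbb R^n$ with distinct fractional parts, define
$$\nu_X(x)=\sum_j\lfloor x-X_j\rfloor,\qquad \mathrm{rk}_i(X)=\nu_X(X_i).$$
The function $\nu_X$ rises by one at each point $X_j+k$, $k\in\mathbb Z$, and $\nu_X(x+1)=\nu_X(x)+n$. So the ranks are distinct modulo $n$. They sum to $-n(n-1)/2$, because $\lfloor a\rfloor+\lfloor-a\rfloor=-1$ for non-integers $a$. They are unchanged by a common translation of the coordinates.

If $x$ is not a jump point, then $X_i-k\ge x$ is equivalent to $\mathrm{rk}_i(X)-kn\ge\nu_X(x)+1$. Hence
$$\lfloor X_i-x\rfloor=\Big\lfloor\frac{\mathrm{rk}_i(X)-\nu_X(x)-1}n\Big\rfloor. \tag{10}$$

A *seed* is a triple $\zeta=(\theta,o,\xi)$, where $o$ is uniform on $\{0,\dots,n-1\}$ and independent of $(\theta,\xi)$. Run *Diffuse* with $\eta=\delta/16$, and set
$$y_i^r=\mathrm{rk}_i(X^r)+o.$$
Define $T^r$ and $U$ as in Lemma 5. All hypotheses of that lemma except (9) hold almost surely.

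By Lemma 4(a), $X^0\bmod n$ is exchangeable, so $T^0$ is a random arrangement. The algorithm in Figure 2 treats the real table as $T^0$.

**Algorithm Couple** $(T)$
1. draw a seed $\zeta$ conditioned on $T^0=T$
2. compute $y^0,\dots,y^{m-1}$
3. if (9) fails, refuse; otherwise, return $U$

**Figure 2: The *Couple* algorithm**

LEMMA 6. *Let $T$ be a random arrangement of a $\delta$-separated histogram, with $\delta n\ge CL$. Then* Couple *runs in polynomial time, and the law of $(T,U)$ is rotation invariant. With probability at least $1-2N^{-6}$, it returns a bucketization with $\Delta\le Cms\gamma L^{5/2}/\delta$.*

*Proof.* Since $T$ and $T^0$ have the same law, the seed drawn in Line 1 has its unconditioned distribution.

*Invariance.* Changing $o$ or a coordinate of $\theta$ by $n$ changes each $y_i^r$ by a multiple of $n$ that does not depend on $r$. This affects neither the tables nor (9). We may therefore regard $\theta$ and $o$ modulo $n$. The map
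$$\sigma(\theta,o,\xi)=(\theta+\tfrac1m\mathbf 1,\ o+q,\ \xi)$$
preserves the distribution of the seed. Starting *Diffuse* at $\theta+\mathbf 1$ gives $X^0+\mathbf 1$, which has the same ranks as $X^0$. Consequently $y^r(\sigma\zeta)=y^{r+1}(\zeta)+q\mathbf 1$ and $T^r(\sigma\zeta)=T^{r+1}(\zeta)$, with indices modulo $m$.

Thus $\sigma$ preserves $U$ and the event (9). On that event, it replaces $T^0$ by $\rho_UT^0$, by Lemma 5(a). This is rotation invariance.

*Acceptance.* Assume (4) and (5). By (4), $X_i^r-X_j^r$ is within $2\eta$ of $X_i^0-X_j^0$. So $|y_i^r-y_i^0|$ is at most the number of $j\ne i$ for which $X_i^0-X_j^0$ is within $2\eta$ of an integer. This number is binomial with mean at most $\delta n/4$. It is at most $\delta n/2$ for all $i$, except with probability $ne^{-\delta n/12}\le N^{-6}$. Then (9) holds.

*Accuracy.* Given $b$, choose $x$ outside the jump points of all runs, with $\nu_{X^0}(x)+1=b-o$. By (10),
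$$F^0(R,b)=\sum_{i\in R}\lfloor X_i^0-x\rfloor .$$
Applying (5) to $[n]$ gives $\nu_{X^r}(x)+1=b-o-rq+e$ for an integer $e$ with $|e|\le D$. By (10) again,
$$F^r(R,b+e)=\sum_{i\in R}\lfloor X_i^r-x\rfloor-r|R|/m .$$
By (5), these two quantities differ by at most $D$. Changing $b$ by one changes $F^r(R,b)$ by at most one, since the ranks are distinct modulo $n$. So Lemma 5(b) applies with $D'=2D$.

*Sampling.* Draw $X^0\bmod n$ and $o$ uniformly, and compute their table $T'$. Relabel the coordinates by a permutation chosen uniformly from those that carry $T'$ to $T$. By exchangeability, this samples $(X^0\bmod n,\,o)$ conditioned on $T^0=T$.

By Lemma 4(a), the steps $g_t$ of run 0 are independent of $(X^0\bmod n,\,o)$. Draw them as standard Gaussians, and put $\theta=X^0-\sqrt h\sum g_t \bmod n$. The path of run 0, and so each of its matrices $M_t$, is now known. Finally, set
$$\xi_t=M_t^\top g_t+(I-M_t^\top M_t)\xi_t'$$
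with fresh standard Gaussians $\xi'_t$. This is the conditional law of $\xi_t$ given the past and $g_t$. The later steps $g_{t'}$ are independent of it. □

## 7. BUILDING THE STAT. DB.

### 7.1 Splitting the Histogram

A histogram need not be separated, but it can be split into separated ones and a small remainder.

LEMMA 7. *Let a histogram have slack $\varepsilon$ with $\varepsilon n\ge Cm^2s^4$, and put $\delta=\varepsilon/(40ms^3)$. In polynomial time, we can write it as the sum of an eligible (or empty) histogram of total below $m^2$ and two $\delta$-separated histograms. The totals of the latter two are multiples of $m$, each at least $n/4$.*

*Proof.* The $(m+1)$-th most frequent value occurs at least $\varepsilon n/s\ge m$ times. Remove $n\bmod m$ copies of each of the $m+1$ most frequent values. These form the small histogram. The rest has a total $n'$ divisible by $m$, and slack at least $\varepsilon/2$.

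Start the cyclic order so that a most frequent remaining value comes last. Let $0=x_0\le\dots\le x_s=1$ be the cumulative frequencies, so that $x_{s-1}\le1-1/s$. For $0\le a\le\varepsilon/(4s)$, put $x_v^\pm=(1\pm a)x_v$ for $v<s$, and $x_s^\pm=1$. Each gap between consecutive points changes by at most an $\varepsilon/4$ fraction. All gaps are therefore at most $(1-\varepsilon/4)/m$.

Call $a$ *bad* if $|(1\pm a)(x_v-x_u)-r/m|\le2\delta$ for some sign, some $u<v<s$, and some $1\le r<m$. This requires $x_v-x_u\ge1/(2m)$. For each pair and sign, at most one $r$ can occur as $a$ varies. The bad set thus consists of at most $s^2$ intervals, each of length at most $8m\delta$. Since $8ms^2\delta<\varepsilon/(4s)$, we can pick an $a$ that is not bad.

Let $n^+=m\lfloor n'/(2m)\rfloor$ and $n^-=n'-n^+$. Define cumulative counts
$$b_v^+=\lfloor n^+x_v^+\rfloor,\qquad b_v^-=n'x_v-b_v^+ .$$
If a value has $k$ remaining copies, its increment in $b^+$ lies between $0$ and $\lceil5k/8\rceil\le k$. So both sequences describe histograms. Using $x_v^++x_v^-=2x_v$ and $|n'/2-n^+|<m$, we get $|b_v^\pm-n^\pm x_v^\pm|\le2$.

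Every count is then at most $(1-\varepsilon/4)n^\pm/m+4\le n^\pm/m$. Every distance in Definition 5 exceeds $2\delta n^\pm-4\ge\delta n^\pm$. □

### 7.2 Exchangeable Priors

Small inputs are handled by round-robin grouping (see, e.g., [10]), which we call *Deal*. It sorts an eligible table by value, breaking ties at random, and deals the tuples cyclically into $\lfloor n/m\rfloor$ groups. Each group receives at least $m$ values, all distinct.

On a random arrangement, the sorted order is a uniform permutation of the individuals. Given the groups and their signatures, the values are therefore uniformly and independently permuted within the groups. In particular, *Deal* is rotation invariant.

**Algorithm Rotate** $(T)$
1. with probability $1/N$, refuse
2. if $\varepsilon n\le Cm^2s^4L$, return *Deal*$(T)$
3. split the individuals uniformly at random into three parts with the histograms of Lemma 7
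4. apply *Deal* to the small part and *Couple* to the other two; refuse if either call refuses
5. return the union of the three bucketizations

**Figure 3: The *Rotate* algorithm**

*Proof of Theorem 1.* Rotation invariance and safety are preserved under mixtures of priors. So we may assume that $T$ is a random arrangement.

If Line 2 applies, the law is rotation invariant and $\Delta\le n$, which is within the claimed bound. Otherwise, given the three parts, their tables are independent random arrangements. Each part has a rotation invariant law. Since $\rho_U$ acts on each individual separately, the union has one too. Lemma 6 and subadditivity give (b). Lemma 2 gives (a) for all views other than refusal.

Line 1 makes refusal safe. Let $\phi$ be the probability of refusing in Line 4. Then
$$\Pr[T(i)=v\mid\text{refusal}]\le\frac{(1-\varepsilon)/(mN)+\phi}{1/N}=\frac{1-\varepsilon}m+N\phi. \tag{11}$$
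If Line 2 applies, then $\phi=0$. Otherwise $\phi\le4N^{-6}$ and $\varepsilon/m\ge1/N$. In both cases, (11) is at most $1/m$. □

### 7.3 Known Correlations

*Proof of Theorem 2.* The distributions on $[s]$ bounded by $(1-\varepsilon)/m$ form a polytope. At a vertex, all coordinates but at most one are zero or equal to the bound. So there are at most $s2^s$ vertices $Q_j$.

Write $P_i=\sum_j\omega_{ij}Q_j$ as a convex combination. Given $T(i)=v$, independently assign to $i$ the *type* $j$ with probability $\omega_{ij}Q_j(v)/P_i(v)$. Conditioned on all types, the values are independent, and those of type $j$ have law $Q_j$. We condition on the types from now on.

The algorithm first refuses with probability $1/N$. It withholds every type that has fewer than $CmL/\varepsilon^2$ members. If some other type has slack below $\varepsilon/2$, it refuses. By Chernoff's bound, this has probability at most $N^{-6}$. Otherwise, it runs Lines 2–5 of *Rotate* on each remaining type and returns the union.

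Given their histograms, the remaining types are independent random arrangements. The law is thus rotation invariant, and Lemma 2 protects all bucketized individuals. A withheld individual of type $j$ is independent of the view, and keeps the law $Q_j$.

For refusal, (11) holds with $\phi$ denoting the probability of any refusal after the initial coin. We have $\phi\le N^{-4}$. Moreover, $\phi=0$ unless some type is not withheld, in which case $\varepsilon/m\ge1/N$. So refusal is safe. Summing the withheld tuples and the imbalances over the at most $s2^s$ types completes the proof. □

## 8. LOWER BOUNDS

We first show that neither a single table nor independent shuffling can approach Theorem 1. A partition is *2-diverse* if no value fills more than half of any group.

THEOREM 3. *Fix $d\ge2$ and $s$. Let the individuals form the grid $[k]^d$, so that $n=k^d$, and take the box workload.*

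*(a) On any single table anonymized by a 2-diverse partition, some query has an interval of length at least $n^{1-1/d}/(ds)$.*

*(b) Let $U$ come from a random partition into groups of at least $m$ distinct values. Suppose that, given the groups and their signatures, the values are uniformly and independently permuted within the groups. Then the longest interval of the dynamic StatDB on $U$ has expected length $\Omega(n^{1/2-1/(2d)})$.*

*Proof.* Consider the fewer than $dk$ predicates "coordinate $j$ is at most $x$", each combined with the $s$ single values.

Suppose that a predicate splits a group of size $g$, leaving $g'\le g/2$ members on the smaller side. If value $v$ occurs $\alpha_v\le g/2$ times in the group, then (2) has length $\min(g',\alpha_v)\ge2g'\alpha_v/g$. These lengths sum over $v$ to at least $2g'$.

The sum of $g'$ over all predicates equals the total $\ell_1$ distance from the group's members to their coordinatewise median. This is at least $g-1\ge g/2$, since the members are distinct grid points. So all these queries together have total length at least $n$. One of them, say $(R,\{v\})$, has length $\ell\ge n/(dks)$. This proves (a).

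For (b), condition on the groups and signatures, which determine this query. Here $\ell$ is the number of groups that contain $v$ and are split by $R$. The true answer $Y$ is a sum of independent Bernoulli variables with means $|G\cap R|/|G|$, one for each group $G$ containing $v$. Since $2\le|G|\le s$, its variance $b$ is at least $\ell/(2s)$.

By Lemma 1(a), every result interval contains both $Y$ and $\mathbb EY$. We have $\mathbb E(Y-\mathbb EY)^4\le3b^2+b$. Hölder's inequality then gives $\mathbb E|Y-\mathbb EY|\ge\sqrt b/2$ once $b\ge1$. □

The next bounds hold for all bucketizations, safe or not.

THEOREM 4. *(a) Suppose that every set of at least $s$ individuals carries some table and bucketization whose intervals, on the restricted workload, all have length at most $W$. Then $W+1=\Omega(\gamma/(sL^2))$.*

*(b) Fix $m$. Let $T$ be a random arrangement with slack $\varepsilon\ge0$, and let $\ell=\lfloor\min(\varepsilon^{-2},n/2)\rfloor$ be sufficiently large. Suppose that $\mathcal R$ contains a set of size $\ell$. With probability bounded below by a positive constant, every bucketization of $T$ has an interval of length at least $\sqrt\ell$.*

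*Proof.* (a) Summing Lemma 1(b) over single values gives $\Delta\le sW$. In each bucket, color the holders of $\lfloor|K|/2\rfloor$ values $+1$, and the holders of as many other values $-1$. This colors at least two thirds of the set, and each $R$ has signed sum at most $sW/2$ in absolute value. Repeat on the uncolored individuals until fewer than $s$ remain, and color those arbitrarily.

Every subset of $[n]$ thus has a full coloring with discrepancy $O(sWL+s)$. Matoušek, Nikolov and Talwar [5, inequality (1)] prove that some subset has discrepancy $\Omega(\gamma/\log|\mathcal R|)$ under every coloring. Comparing the two bounds proves (a).

(b) Let $|R|=\ell$, and let $v$ be a most frequent value. The answer to $(R,\{v\})$ is hypergeometric, with mean $(1-\varepsilon)\ell/m\ge(\ell-\sqrt\ell)/m$ and variance $\Theta(\ell)$. By the central limit theorem for this distribution, it exceeds $\ell/m+\sqrt\ell$ with constant probability. By Lemma 1(a), every result interval also contains a number that is at most $\ell/m$. □

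In particular, the factor $1/\varepsilon$ in Theorem 1 is necessary for $\varepsilon\ge n^{-1/2}$. With zero slack, length $\Omega(\sqrt n)$ cannot be avoided with high probability.

## 9. CONCLUSIONS AND FUTURE WORK

The buckets of a dynamic StatDB can be tuned to the data without giving an informed adversary more than $1/m$ confidence. On randomly arranged tables with constant slack and a fixed schema, this yields polylogarithmic intervals for all range queries. Independent shuffling, by contrast, forces polynomial error on grids of dimension at least two.

Three limitations suggest further work. First, the running time is a polynomial of very high degree, and we have not implemented the algorithm. Second, Theorem 2 needs the true prior, and its constants grow exponentially with $s$. Third, the guarantee is for adversaries who know no sensitive value. One known tuple can identify the rotation, and with it the whole table. It would be interesting to determine the accuracy achievable with many independently rotating parts, which would limit the damage from such knowledge.
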